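# Asymptotically optimal multiple testing with a proportional number of randomly oriented factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-group normal scale mixture when both the errors and the means are correlated. The two covariance matrices are known. They have independent, uniformly distributed eigenvectors and arbitrary limiting spectra, bounded away from zero and infinity. The number of latent factors may therefore be proportional to the number of hypotheses. For fixed signal proportion and strength, we show that the most powerful test of each hypothesis is asymptotically a test between two normal laws. Their variances are given by the minimizer of an explicit function of two variables, provided the minimizer is unique. It is unique for all but countably many values of the white-noise variance. This yields the limiting Neyman–Pearson power and Bayes risk, and we show that the limiting power can jump. The proof rests on a formula for the limiting mutual information which needs no weak-dependence or weak-signal condition.

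## 1 Introduction:

Bogdan et al. (2011) found the asymptotic Bayes risk of multiple testing in a sparse normal scale mixture with independent coordinates. Under dependence the optimal rule still thresholds posterior probabilities (Sun & Cai, 2009; Heller & Rosset, 2021). Each of these is a sum over $2^n$ configurations, so the form and the power of the rule are hard to describe.

Roy & Bhandari (2020) let both the errors and the means be equicorrelated. Conditioning on the two common factors reduces each hypothesis to a test between two normal laws, which they analysed by the Neyman–Pearson lemma. Asymptotic Bayes optimality was later proved under equicorrelation by Roy & Bhandari (2022), and for one-factor errors by Ghosh & Chakrabarti (2026). In these models the factors are few and their effect can be estimated consistently. When there is a fixed number of observations per factor, this is impossible. The optimal test must then separate factors from signals nonlinearly.

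This regime has been studied in compressed sensing. With independent means and a point null, our model is a case of the support recovery problem of Tulino et al. (2013). They predicted its error rate by the non-rigorous replica method; see also Takeda et al. (2006) and, for several matrices, Reeves (2017). Such predictions are theorems for designs with independent Gaussian entries (Reeves & Pfister, 2019; Barbier et al., 2019) and for certain matrix products (Barbier et al., 2018). Aubin et al. (2018) consider several indices with a Gaussian design, and Ahn et al. (2022) apply this theory to multiple testing. For general spectra, the strongest result we know is that of Li et al. (2024). It treats one matrix, under a high-temperature condition which requires a narrow spectrum.

Here we treat the model of Roy & Bhandari (2020) with general spectra for both the errors and the means, assuming independent uniformly distributed eigenvectors. Result 3.1 computes the limiting mutual information with no high-temperature condition. Result 4.1 gives the optimal test, its power and the Bayes risk, under a uniqueness condition which Result 4.2 shows to be generic. Result 5.1 exhibits a jump in the optimal power.

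The proof replaces the observations, one at a time, by Gaussian ones. Adding single observations and using the normality of random projections (Diaconis & Freedman, 1984) follows Reeves & Pfister (2019). Identifying the limit through a first-order differential equation follows Mourrat (2021) and Chen et al. (2022). The new step is a change of variable, (6.2), after which every second derivative of the nonlinearity is nonpositive. For one matrix this comes from the same completion of a square as the concavity of entropy power (Costa, 1985). For two matrices the nonlinearity need not be concave, and positive association takes the place of concavity.

## 2 Model & statement of the problem:

### 2.1 The model:

Fix $p\in(0,1)$, $\sigma_\epsilon>0$, $\sigma_0\ge0$ and $\tau>0$, and put $\sigma_1=\sqrt{\sigma_0^2+\tau^2}$.

1. The labels $\eta_1,\dots,\eta_n$ are i.i.d. Bernoulli$(p)$.
2. Given the labels, $\mu\sim N(0,D\Sigma_2D)$, where $D=\operatorname{diag}(\sigma_{\eta_1},\dots,\sigma_{\eta_n})$.
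3. Given $\mu$ and the labels, $X\sim N(\mu,\sigma_\epsilon^2\Sigma_1)$.

We write $\Sigma_k=(1-\rho_k)I+C_k$ with $0<\rho_k<1$, and assume the following.

**Assumption (A).** $C_k=O_k\Lambda_kO_k'$. The $O_k$ are independent Haar orthogonal matrices, independent of the labels. The $\Lambda_k$ are deterministic diagonal matrices whose entries are nonnegative and bounded uniformly in $n$. The empirical law of these entries converges to a law $\nu_k$ with mean $\rho_k>0$.

Every limiting spectrum of $\Sigma_k$ with mean one and compact support in $(0,\infty)$ arises in this way. Each diagonal entry of $\Sigma_k$ tends to one in probability. The choice $C_k=\rho_kI$ gives $\Sigma_k=I$.

Given $\mathbf C=(C_1,C_2)$, we may write
$$X_i=\sigma_\epsilon(P_{1i}+Q_{1i})+\sigma_{\eta_i}(P_{2i}+Q_{2i}),\tag{2.1}$$
with independent vectors $P_k\sim N(0,(1-\rho_k)I)$ and $Q_k\sim N(0,C_k)$. This is the decomposition of Roy & Bhandari (2020), except that the common terms $Q_{ki}$ now vary with $i$.

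### 2.2 The problem:

We test $H_{0i}:\eta_i=0$ against $H_{1i}:\eta_i=1$. A test may use all of $X$, the matrices and the parameters. Error probabilities are computed given $\mathbf C$. We seek the limits, as $n\to\infty$, of two quantities.

1. The least type II error $\beta_{n,i}(\alpha)$ of a level $\alpha$ test of $H_{0i}$.
2. The Bayes risk $r_n$, that is, the least expected proportion of misclassified hypotheses.

## 3 Reduction to a single coordinate:

The first result holds in a wider model at no extra cost. Let $C_1,\dots,C_K$ satisfy (A), with any positive means $\rho_k$. Given these matrices, let $Q_k\sim N(0,C_k)$ be independent, and put $q_i=(Q_{1i},\dots,Q_{Ki})$. We observe
$$X_i=c_i+s_i\cdot q_i+\sqrt{w_i}\,Z_i.\tag{3.1}$$
The unobserved labels $(c_i,s_i,w_i)$ are i.i.d. from a fixed law with compact support in $\mathbb R\times\mathbb R^K\times(0,\infty)$. The $Z_i$ are i.i.d. standard normal. The labels, $Z$ and $(\mathbf C,Q)$ are independent. Model (2.1) is the case
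$$K=2,\quad c_i=0,\quad s_i=(\sigma_\epsilon,\sigma_{\eta_i}),\quad w_i=\sigma_\epsilon^2(1-\rho_1)+\sigma_{\eta_i}^2(1-\rho_2).$$

For $v\in\mathcal V=\prod_k[0,\rho_k]$, consider one coordinate in which a part $m$ of the factors is known:
$$m\sim N(0,\operatorname{diag}(\rho-v)),\qquad q\mid m\sim N(m,\operatorname{diag}v),\qquad X^\circ=c+s\cdot q+\sqrt w\,Z.\tag{3.2}$$
Writing $I(\cdot\,;\cdot\mid\cdot)$ for conditional mutual information, define
$$\mathcal I(v)=I(q;X^\circ\mid m),\qquad G_k(v_k)=\sup_{\gamma\ge0}\frac12\int\log\frac{1+\gamma\lambda}{1+\gamma v_k}\,\nu_k(d\lambda),$$
$$\mathcal P(v)=\mathcal I(v)+\sum_kG_k(v_k).$$

**Result 3.1.** *In model (3.1), under (A),*
$$\lim_{n\to\infty}\frac1n\,I(Q;X\mid\mathbf C)=\min_{v\in\mathcal V}\mathcal P(v).$$

**Remark:** Take $K=1$, $s_i=1$ and $w_i=w$. Then $X=c+N(0,\Sigma)$ with $\Sigma=wI+C_1$. This is the least squares estimator in a regression with coefficients $c$, unit noise variance and Gram matrix $\Sigma^{-1}$. With $\operatorname{Ent}$ denoting differential entropy,
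$$I(c;X\mid\mathbf C)=I(Q;X\mid\mathbf C)+n\operatorname{Ent}(c_1+\sqrt wZ_1)-\tfrac12\log\det(2\pi e\Sigma).$$
So Result 3.1 also gives the limiting information for rotationally invariant designs with spectrum bounded away from $0$ and $\infty$, for every bounded prior and every signal-to-noise ratio.

## 4 The Neyman–Pearson test and its limiting power:

We return to (2.1). For $h\in\{0,1\}$ put
$$V_h(v)=\sigma_\epsilon^2(1-\rho_1+v_1)+\sigma_h^2(1-\rho_2+v_2),\qquad\theta_h=\sigma_\epsilon m_1+\sigma_hm_2.$$
Let $\mathcal E(v)$ be the following testing problem. We observe $m\sim N(0,\operatorname{diag}(\rho-v))$, together with one variable whose conditional law is $N(\theta_h,V_h(v))$ under hypothesis $h$. Let $\beta(\alpha;v)$ be the least type II error at level $\alpha$ in $\mathcal E(v)$.

Let $X_{-i}$ be $X$ without its $i$th coordinate, and put
$$\hat\theta_{hi}=E[\sigma_\epsilon Q_{1i}+\sigma_hQ_{2i}\mid\mathbf C,X_{-i}].$$
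We write $\phi_V$ for the $N(0,V)$ density.

**Result 4.1.** *Assume (A), and suppose that $\mathcal P$ has a unique minimizer $v^*$. Put $V_h=V_h(v^*)$. For any indices $i=i_n$, the following limits hold in probability.*

1. *For $h=0,1$, the total variation distance between the law of $X_i$ given $(\mathbf C,X_{-i},\eta_i=h)$ and $N(\hat\theta_{hi},V_h)$ tends to zero. The law of $(\hat\theta_{0i},\hat\theta_{1i})$ given $\mathbf C$ tends weakly to that of $(\theta_0,\theta_1)$ in $\mathcal E(v^*)$.*
2. *For $0<\alpha<1$, we have $\beta_{n,i}(\alpha)\to\beta(\alpha;v^*)$. This limit is attained, with size tending to $\alpha$, by rejecting $H_{0i}$ when*
$$\frac{(X_i-\hat\theta_{0i})^2}{V_0}-\frac{(X_i-\hat\theta_{1i})^2}{V_1}>\kappa_\alpha,\tag{4.1}$$
*where $\kappa_\alpha$ is the level $\alpha$ cut-off of the same statistic in $\mathcal E(v^*)$.*
3. *With the expectation taken in $\mathcal E(v^*)$,*
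$$r_n\to E\int\min\{(1-p)\phi_{V_0}(x-\theta_0),\ p\,\phi_{V_1}(x-\theta_1)\}\,dx.$$

**Result 4.2.** *In model (2.1), under (A):*

1. *Every minimizer of $\mathcal P$ has $v_k>0$. It has $v_k=\rho_k$ if and only if $\nu_k$ is a point mass.*
2. *Write the error covariance as $aI+\sigma_\epsilon^2C_1$. Vary $a>0$, keeping $\sigma_\epsilon^2C_1$, $\Sigma_2$, $p$, $\sigma_0$ and $\tau$ fixed. Then the minimizer is unique for all but countably many $a$.*

**Remarks:**

1. The problem $\mathcal E(0)$ is the conditional problem of Roy & Bhandari (2020), in which the factors are known. The problem $\mathcal E(\rho)$ uses $X_i$ alone. Result 4.1 says that their conditional problem remains the correct limit, once the correlations $\rho_k$ are replaced by $\rho_k-v_k^*$.
2. The centres $\hat\theta_{hi}$ are posterior means. We make no claim about the time needed to compute them.

## 5 A worked example:

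Suppose there are $\lfloor\delta_kn\rfloor$ factors of equal strength, where $0<\delta_k<1$. Thus $C_k$ is $\rho_k/\delta_k$ times the projection onto a uniformly random subspace of that dimension. Maximizing over $\gamma$ gives
$$2G_k(v)=\delta_k\log\frac{\rho_k}{v}+(1-\delta_k)\log\frac{1-\delta_k}{1-\delta_kv/\rho_k}.\tag{5.1}$$
As $\delta_1,\delta_2\to0$, this tends to zero for each $v>0$. Since $\mathcal I$ is strictly increasing (Section 6.3), all minimizers tend to zero, and the problem with known factors is recovered.

Now take $C_2=\rho_2I$ instead, so that the means are independent. Then $v_2^*=\rho_2$ and $\hat\theta_{0i}=\hat\theta_{1i}$. Test (4.1) becomes $|X_i-\hat\theta_{0i}|>z_{\alpha/2}\sqrt{V_0}$, and
$$\beta(\alpha;v^*)=2\Phi\Big(z_{\alpha/2}\sqrt{\tfrac{V_0}{V_0+\tau^2}}\Big)-1,\qquad V_0=\sigma_\epsilon^2(1-\rho_1+v_1^*)+\sigma_0^2.\tag{5.2}$$
For large $\tau$ this is $2\sqrt{V_0}\,z_{\alpha/2}/(\tau\sqrt{2\pi})+O(\tau^{-3})$. This is the expression of Roy & Bhandari (2020), with the null variance increased by $\sigma_\epsilon^2v_1^*$. The increase need not be continuous in the parameters.

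**Result 5.1.** *Let $\Sigma_2=I$ and $\sigma_0=0$. Let the error covariance be $aI+\Pi/\delta$, where $\Pi$ projects onto a uniformly random subspace of dimension $\lfloor\delta n\rfloor$. For every $\delta\in(0,1)$ and $\tau>0$, there is $p\in(0,1-\delta)$ with the following property. For every $\alpha\in(0,1)$, the limit of $\beta_{n,i}(\alpha)$, which exists for all but countably many $a$, is a nondecreasing function of $a$ with a jump at some $a>0$.*

## 6 Proofs:

The letter $B$ denotes constants which do not depend on $n$. A random vector is *associated* if any two bounded increasing functions of it are nonnegatively correlated. Besides the Gaussian Poincaré and Efron–Stein inequalities, we use three standard facts.

* **(F1)** Let $Y=\gamma u+N(0,\gamma I)$ with independent noise, where $E|u|^2<\infty$. The derivative in $\gamma$ of the mutual information is half the minimum mean squared error of $u$. The same holds given side information (Guo et al., 2005).
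* **(F2)** Under Haar measure on $SO(n)$, $\operatorname{Var}f\le(B/n)\,E\|\nabla f\|_F^2$ (Anderson et al., 2010, Section 4.4).
* **(F3)** A positive density $f$ on a box with $f(x\wedge y)f(x\vee y)\ge f(x)f(y)$ defines an associated vector (Karlin & Rinott, 1980).

### 6.1 Proof of Result 3.1

Fix $\Gamma>\Gamma_0>0$ such that $|s|^2/w\le\Gamma_0$ on the support of the labels. If all $\gamma_k\ge\Gamma_0$, then $X^\circ$ can be generated from $\tilde q=q+N(0,\operatorname{diag}(1/\gamma_k))$ and independent randomness, namely as
$$c+s\cdot\tilde q+N\Big(0,\ w-\sum_ks_k^2/\gamma_k\Big).$$
We refer to this as *degradation*.

**Step 1: one coordinate.** Let $f(x\mid m)$ be the conditional density of $X^\circ$ in (3.2). Let $g$ and $S$ be the gradient and the Hessian of $\log f$ with respect to $m$. We claim that $\mathcal I$ is $C^2$ on $\mathcal V$, with
$$\partial_k\mathcal I=\tfrac12Eg_k^2=-\tfrac12ES_{kk},\qquad\partial_k\partial_l\mathcal I=-\tfrac12ES_{kl}^2,\qquad Eg_k^2\le\frac{\Gamma_0}{1+\Gamma_0v_k}.\tag{6.1}$$

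The density $f$ is a mixture of normal densities with variances in a compact subset of $(0,\infty)$. Each derivative of $f$ is bounded by $f$ times a polynomial in $|x|+|m|$, which justifies differentiation under the integral.

Put $\mathcal L_k=\partial_{v_k}-\frac12\partial_{m_k}^2$. Then $\mathcal L_kf=0$. Since $m_k$ has variance $\rho_k-v_k$, we also have $\partial_{v_k}EF(v,m)=E\mathcal L_kF$ for smooth $F$ whose derivatives grow polynomially. The chain rule gives
$$\mathcal L_k(-f\log f)=\tfrac12fg_k^2,\qquad\mathcal L_l(fg_k^2)=-fS_{kl}^2.$$
Now $\mathcal I(v)$ and $\operatorname{Ent}(X^\circ\mid m)$ differ by a constant, and $\int\partial_{m_k}^2f\,dx=0$. The identities in (6.1) follow. The inequality holds because degradation cannot increase the Fisher information about $m_k$.

For $\gamma\in[0,\infty)^K$ define
$$L_\gamma(v)=\frac12\sum_k\log(1+\gamma_kv_k),\qquad y_k=\frac{v_k}{1+\gamma_kv_k},\qquad\Psi_\gamma(y)=\mathcal I(v)-L_\gamma(v).\tag{6.2}$$
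Thus $y=2\nabla_\gamma L_\gamma(v)$. The map $v\mapsto y$ is an increasing bijection of $\mathcal V$ onto the box $\mathcal Y_\gamma=\prod_k[0,\rho_k/(1+\gamma_k\rho_k)]$.

Put $d_k=1+\gamma_kv_k$, so that $dv_k/dy_k=d_k^2$. By (6.1),
$$\partial_k\Psi_\gamma=\frac{d_k^2}{2}\Big(Eg_k^2-\frac{\gamma_k}{d_k}\Big),\qquad\partial_k\partial_l\Psi_\gamma=-\frac{d_k^2d_l^2}{2}\,E\Big(S_{kl}+\frac{\gamma_k}{d_k}\mathbf 1_{k=l}\Big)^2\le0.$$
This has two consequences. First, for $\gamma\in[0,\Gamma]^K$ and some constant $B_0$,
$$-B_0\gamma_k\le\partial_k\Psi_\gamma\le B_0(\Gamma-\gamma_k).\tag{6.3}$$
Second, for every associated random vector $y$ in $\mathcal Y_\gamma$,
$$E\Psi_\gamma(y)\le\Psi_\gamma(Ey).\tag{6.4}$$
To see this, put $y^r=Ey+r(y-Ey)$ for $0\le r\le1$. Each $\partial_k\Psi_\gamma(y^r)$ is a decreasing function of $y$. Hence
$$\frac d{dr}E\Psi_\gamma(y^r)=\sum_k\operatorname{Cov}\big(\partial_k\Psi_\gamma(y^r),y_k\big)\le0.$$

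**Step 2: truncating the supremum in $G_k$.** Put
$$J(\gamma)=\frac12\sum_k\int\log(1+\gamma_k\lambda)\,d\nu_k,\qquad G^\Gamma(v)=\max_{\gamma\in[0,\Gamma]^K}\{J(\gamma)-L_\gamma(v)\}=\sum_kG_k^\Gamma(v_k).$$
For scalar $v$ and $\gamma$, let $\psi_v(\gamma)$ be the expression maximized in $G_k(v)$. Then
$$\begin{aligned}(1+\gamma v)^2\psi_v'(\gamma)&=\frac12\int\frac{(\lambda-v)(1+\gamma v)}{1+\gamma\lambda}\,d\nu_k,\\ \frac d{d\gamma}\big[(1+\gamma v)^2\psi_v'(\gamma)\big]&=-\frac12\int\frac{(\lambda-v)^2}{(1+\gamma\lambda)^2}\,d\nu_k\le0.\end{aligned}\tag{6.5}$$
So every stationary point of $\psi_v$ is a global maximum. A given $\gamma$ is stationary for
$$v=\frac{\int\lambda(1+\gamma\lambda)^{-1}d\nu_k}{\int(1+\gamma\lambda)^{-1}d\nu_k}\in[0,\rho_k].$$
Therefore
$$\min_{v\in\mathcal V}\{L_\gamma(v)+G^\Gamma(v)\}=J(\gamma)\qquad\text{for }\gamma\in[0,\Gamma]^K.\tag{6.6}$$

Next, *$\mathcal I+G^\Gamma$ and $\mathcal P$ have the same minimum and the same minimizers.* Suppose $G_k^\Gamma(v_k)<G_k(v_k)$. Then $v_k<\rho_k$, because $G_k(\rho_k)=0$ by Jensen's inequality. Also $\psi'_{v_k}(\Gamma)>0$ by (6.5).

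Hence $G_k^\Gamma(v)=\psi_v(\Gamma)$ near $v_k$, with derivative $-\Gamma/\{2(1+\Gamma v)\}$. By (6.1), a small increase of $v_k$ lowers $\mathcal I+G^\Gamma$. So $G^\Gamma=\sum_kG_k$ at every minimizer of $\mathcal I+G^\Gamma$. Since $G^\Gamma\le\sum_kG_k$ everywhere, the claim follows.

**Step 3: interpolation.** Let $Y_{ki}(\gamma_k)=\gamma_kQ_{ki}+W_{ki}(\gamma_k)$, with independent Brownian motions $W_{ki}$. Write $Y_i=(Y_{ki}(\gamma_k))_{k\le K}$, and put
$$\mathcal D_{j,\gamma}=(\mathbf C;\ X_1,\dots,X_j;\ Y_{j+1},\dots,Y_n),\qquad A_n(j/n,\gamma)=\frac1nI(Q;\mathcal D_{j,\gamma}\mid\mathbf C).$$
Extend $A_n$ to $t\in[0,1]$ by linear interpolation. Then $A_n(0,\gamma)\to J(\gamma)$, while $A_n(1,\gamma)$ is the quantity in Result 3.1.

By (F1) and exchangeability, for $j<n$,
$$\partial_{\gamma_k}A_n(j/n,\gamma)=\tfrac12(1-j/n)\,y_{nk}(\gamma),\qquad y_{nk}(\gamma)=E\operatorname{Var}(Q_{kn}\mid\mathcal D_{j,\gamma}).\tag{6.7}$$
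The function $y_{nk}$ is nonincreasing in every coordinate of $\gamma$. Let $\mathcal D^-$ be $\mathcal D_{j,\gamma}$ without $Y_n$. The chain rule and exchangeability give
$$\partial_tA_n(t,\gamma)=I(q_n;X_n\mid\mathcal D^-)-I(q_n;Y_n\mid\mathcal D^-)\qquad\text{for }j<tn<j+1.\tag{6.8}$$
Both terms are bounded for bounded $\gamma$, the first by degradation. So the $A_n$ are locally Lipschitz, uniformly in $n$.

Pass to a subsequence along which $A_n\to A$ locally uniformly. For $r>0$, the increments $A(t,\gamma+re_k)-A(t,\gamma)$ are nonincreasing in every coordinate of $\gamma$. In particular, $A$ is concave in each $\gamma_k$.

Call $(t,\gamma)\in(0,1)\times(0,\infty)^K$ *regular* if all the derivatives $\partial_{\gamma_k}A$ exist there. For any function $U(t,\gamma)$, write
$$y_U=\frac{2\nabla_\gamma U}{1-t}.$$
At a regular point, with $j=\lfloor tn\rfloor$, concavity gives $y_{nk}(\gamma)\to(y_A)_k$. Predicting $Q_{kn}$ linearly from $Y_{kn}$ alone shows that $y_A\in\mathcal Y_\gamma$.

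**Step 4: the conditional law of one coordinate.**

**Lemma 6.1.** *Let $(t,\gamma)$ be regular and $j=\lfloor tn\rfloor$. Let $v$ correspond to $y=y_A(t,\gamma)$ under (6.2). The law $\pi_n$ of $q_n$ given $\mathcal D^-$ converges in distribution to the random measure $N(m,\operatorname{diag}v)$, where $m\sim N(0,\operatorname{diag}(\rho-v))$. The two informations in (6.8) converge to $\mathcal I(v)$ and $L_\gamma(v)$.*

*Proof.* *(a) The log likelihood concentrates.* Let $\mathbf x=(X_1,\dots,X_j,Y_{j+1},\dots,Y_n)$. Let $\ell$ be its log density given $\mathbf C$, evaluated at $\mathbf x$. We show that $\operatorname{Var}\ell=O(n\log n)$ for any fixed $\gamma\in(0,\infty)^K$. We may take the $O_k$ Haar on $SO(n)$, since this does not change the law of $\mathbf C$.

Given $O=(O_k)$ and the labels, $\mathbf x$ is normal, with a mean of norm at most $B\sqrt n$. Its covariance has eigenvalues in $[1/B,B]$ and is Lipschitz in $O$ for the operator norm. The density of $\mathbf x$ given $O$ is a mixture of these normal densities. So, as a function of $(\mathbf x,O)$,
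$$|\nabla_{\mathbf x}\ell|\le B(|\mathbf x|+\sqrt n),\qquad\nabla^2_{\mathbf x}\ell\succeq-BI,\qquad\|\nabla_O\ell\|_F\le B(|\mathbf x|^2+n).$$

Write $Q_k=O_k\Lambda_k^{1/2}\xi_k$ with $\xi_k$ standard normal. Then $\mathbf x$ is an affine function of a standard normal vector of dimension at most $Bn$. Its linear part is bounded and Lipschitz in $O$. We bound the variance by the sum of the contributions of this vector, of $O$ and of the labels.

The Gaussian Poincaré inequality bounds the first contribution by $Bn$, and (F2) bounds the second by $Bn^2/n$. Resampling the $i$th label changes only $X_i$, by an amount $\Delta_i$ with $|\Delta_i|\le B(1+|q_i|+|Z_i|)$. By the Hessian bound, $\ell$ then decreases by at most $|\partial_i\ell||\Delta_i|+B\Delta_i^2$. The one-sided Efron–Stein inequality bounds the third contribution by
$$2E\big[|\nabla_{\mathbf x}\ell|^2\max_i\Delta_i^2\big]+B\sum_iE\Delta_i^4\le Bn\log n.$$

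*(b) Posterior residuals are nearly orthogonal.* Fix $k$. Put $N=n-j$ and $u=(Q_{ki})_{i>j}$. Since $Q_k$ is spherically symmetric, $|u|^2/N\to\rho_k$ in $L^2$. Put
$$\hat u(r)=E[u\mid\mathcal D_{j,\gamma+re_k}],\qquad\hat u=\hat u(0),\qquad\tilde u=u-\hat u.$$
The endpoint of the path $Y_{ki}(\cdot)$ is sufficient for $Q_{ki}$, so $\hat u(r)$ is a martingale. By regularity and concavity,
$$\omega(r):=\limsup_n\frac{E|\hat u(r)-\hat u|^2}N=\limsup_n\{y_{nk}(\gamma)-y_{nk}(\gamma+re_k)\}\to0\quad\text{as }r\downarrow0.$$

Let $T=\operatorname{Cov}(u\mid\mathcal D_{j,\gamma})$. Comparing $\hat u(r)$ with the best linear update of $\hat u$ gives
$$E|\hat u(r)-\hat u|^2\ge E\operatorname{tr}\{rT^2(I+rT)^{-1}\}\ge E\|T\|_{\rm op}-1/r.$$
Hence $E\|T\|_{\rm op}=o(N)$. Draw a second copy of $Q$ independently from its posterior given $\mathcal D_{j,\gamma}$, and let $\tilde u^*$ be its residual. Conditioning on the data and on $\tilde u^*$, we obtain
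$$\tilde u\cdot\tilde u^*=o_P(N),\qquad\tilde u\cdot\hat u=o_P(N).\tag{6.9}$$

*(c) Their length concentrates.* Let $\tilde\ell(r)$ be the log density of the data at $\gamma+re_k$, where the block $(Y_{ki})_{i>j}$ is now measured against $N(0,(\gamma_k+r)I)$. It differs from the log density in (a) by a constant plus a fixed multiple of the squared length of that block. That squared length, divided by $N$, converges in $L^2$. Hence $\operatorname{Var}\tilde\ell(r)=o(N^2)$.

Itô's formula gives
$$\tilde\ell(r)-\tilde\ell(0)=\frac12\int_0^r|\hat u(z)|^2dz+\int_0^r\hat u(z)\cdot d\widetilde W(z),$$
where $\widetilde W$ is the innovation Brownian motion. The last term has variance $O(N)$. So the variance of $(Nr)^{-1}\int_0^r|\hat u(z)|^2dz$ tends to zero.

By Cauchy–Schwarz, this average is within $B\sqrt{\omega(r)}+o(1)$ of $|\hat u|^2/N$ in $L^1$. Letting $r\downarrow0$ shows that $|\hat u|^2/N$ concentrates at its mean, which tends to $\rho_k-y_k$. Together with (6.9), this gives $|\tilde u|^2/N\to y_k$ in probability.

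*(d) Rotation.* For each $k$ separately, rotate the last $N$ coordinates of $Q_k$ and of its Gaussian observations, and conjugate $C_k$ by the same rotation. By (A), the joint law of the factors and the data is unchanged. So the joint law of the $K$ pairs $(\tilde u,\tilde u^*)$ is invariant under $K$ independent rotations.

By (b) and (c), the Gram matrix of the $k$th pair, divided by $N$, tends to $y_kI_2$. The last coordinates of these $2K$ vectors therefore converge in law to independent centred normals, two with each variance $y_k$.

Let $\chi_n(z)$ be the posterior characteristic function of $q_n-E[q_n\mid\mathcal D_{j,\gamma}]$, and put $\chi(z)=\exp(-\frac12\sum_ky_kz_k^2)$. We have shown that $E\chi_n(z)\to\chi(z)$ and $E|\chi_n(z)|^2\to\chi(z)^2$. Thus $\chi_n(z)\to\chi(z)$ in $L^2$.

*(e) Removing $Y_n$.* The posterior of $q_n$ is $\pi_n$ reweighted by $\exp\sum_k(Y_{kn}x_k-\gamma_kx_k^2/2)$. This operation is weakly continuous in $(\pi_n,Y_n)$. The triples $(\pi_n,Y_n,E[q_n\mid\mathcal D_{j,\gamma}])$ are tight.

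By (d), along any convergent subsequence, the reweighted limit of $\pi_n$ is almost surely normal with covariance $\operatorname{diag}y$. As $\gamma_ky_k<1$, undoing the weight shows that the limit of $\pi_n$ is $N(m,\operatorname{diag}v)$ for some random $m$. The unconditional law of $q_n$ tends to $N(0,\operatorname{diag}\rho)$. Dividing characteristic functions identifies the law of $m$.

Finally, each information in (6.8) is the expectation of a functional of $\pi_n$, namely the output entropy minus the mean conditional output entropy. This functional is weakly continuous on sets of bounded second moment. Indeed, the output densities are uniformly bounded, converge pointwise and have bounded second moments. Also, the conditional entropy given the input $x$ is continuous and at most $B\log(2+|x|)$ in absolute value.

The second moments of $\pi_n$ have bounded expectation. The functional is at most $B\log(2+\int|x|^2d\pi_n)$, so it is uniformly integrable. The last assertion follows. ∎

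For each $t$, almost every $\gamma$ is regular. By (6.8), Lemma 6.1 and bounded convergence,
$$\partial_tA=\Psi_\gamma(y_A)\quad\text{almost everywhere.}\tag{6.10}$$

**Step 5: comparison.** Call a function $U$ on $[0,1]\times[0,\Gamma]^K$ *admissible* if it is Lipschitz, is concave in each $\gamma_k$, and has $y_U\in\mathcal Y_\gamma$ at every interior point where $y_U$ exists.

**Lemma 6.2.** *Let $U$ and $U'$ be admissible, with $U\le U'$ at $t=0$. Suppose that $y_U$ exists at every interior point, and that almost everywhere*
$$\partial_tU\le\Psi_\gamma(y_U),\qquad\partial_tU'\ge\Psi_\gamma(y_{U'}).$$
*Then $U\le U'$.*

*Proof.* Put $b(\gamma)=-\sum_k\log\{\gamma_k(\Gamma-\gamma_k)/\Gamma^2\}\ge0$. If the conclusion fails, then for small $\varepsilon>0$ the function
$$F=U-U'-\varepsilon b(\gamma)-\frac{(4KB_0+1)\varepsilon}{1-t}$$
has a positive maximum. This is attained at an interior point $(t,\gamma)$.

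There, in each variable $\gamma_k$, the concave function $U'$ is touched from below by a differentiable function. So $y_{U'}$ exists, and $y_U-y_{U'}=2\varepsilon\nabla b/(1-t)$.

We have $\partial_kb=-1/\gamma_k+1/(\Gamma-\gamma_k)$. By (6.3), $\partial_k\Psi_\gamma\cdot\partial_kb\le2B_0$ throughout $\mathcal Y_\gamma$. Hence
$$\Psi_\gamma(y_U)-\Psi_\gamma(y_{U'})\le\frac{4KB_0\,\varepsilon}{1-t}.$$

By concavity, a partial derivative lies between the forward and backward difference quotients. It follows that $y_U$ and $y_{U'}$ are continuous at $(t,\gamma)$, relative to the sets where they exist. Thus $\partial_tF\le-\varepsilon/2$ almost everywhere near $(t,\gamma)$. As $F$ is locally Lipschitz, it is strictly decreasing in time there. This contradicts maximality. ∎

**Step 6: identifying the limit.** Put
$$R(t,\gamma,v)=t\,\mathcal I(v)+(1-t)L_\gamma(v)+G^\Gamma(v).$$
For fixed $v$, this function is admissible and satisfies $\partial_tR=\Psi_\gamma(y_R)$. We show that
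$$A(t,\gamma)=\min_{v\in\mathcal V}R(t,\gamma,v)\quad\text{on }[0,1]\times[0,\Gamma]^K.\tag{6.11}$$

*Upper bound.* Average along the diagonal direction:
$$A^\varepsilon(t,\gamma)=\frac1\varepsilon\int_0^\varepsilon A(t,\gamma+r\mathbf 1)\,dr.$$
For $r<r'$, the monotonicity of increments in Step 3 gives the following inequalities between one-sided derivatives:
$$\partial_k^-A(t,\gamma+r'\mathbf 1)\le\partial_k^+A(t,\gamma+r\mathbf 1)\le\partial_k^-A(t,\gamma+r\mathbf 1).$$
So all but countably many points of each diagonal segment are regular. Hence $y_{A^\varepsilon}$ exists at every interior point and is the average of the vectors $y_A(t,\gamma+r\mathbf 1)$. These vectors lie in $\mathcal Y_{\gamma+r\mathbf 1}\subset\mathcal Y_\gamma$.

All their coordinates are nonincreasing in $r$. For uniform $r$ they therefore form an associated random vector. By (6.10), the smoothness of $\Psi$ in $\gamma$, and (6.4), almost everywhere
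$$\partial_tA^\varepsilon\le\frac1\varepsilon\int_0^\varepsilon\Psi_\gamma\big(y_A(t,\gamma+r\mathbf 1)\big)\,dr+B\varepsilon\le\Psi_\gamma(y_{A^\varepsilon})+B\varepsilon.$$
Also $A^\varepsilon(0,\gamma)\le J(\gamma)+B\varepsilon\le R(0,\gamma,v)+B\varepsilon$. Apply Lemma 6.2 with $U=A^\varepsilon-B\varepsilon(1+t)$ and $U'=R(\cdot,\cdot,v)$. Letting $\varepsilon\downarrow0$ gives $A\le R(\cdot,\cdot,v)$ for every $v$.

*Lower bound.* Put
$$R^\varepsilon(t,\gamma)=-\varepsilon\log\int_{\mathcal V}e^{-R(t,\gamma,v)/\varepsilon}\,dv.$$
This function is smooth and concave in $\gamma$. It converges uniformly to $\min_vR$ as $\varepsilon\downarrow0$.

Give $v$ the density proportional to $e^{-R/\varepsilon}$. The mixed derivatives of $\mathcal I$ are nonpositive, and the other terms of $R$ are sums of functions of one coordinate. By (F3), $v$ is associated, and hence so is the corresponding $y$. Moreover $y_{R^\varepsilon}=Ey$, so $R^\varepsilon$ is admissible. By (6.4),
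$$\partial_tR^\varepsilon=E\Psi_\gamma(y)\le\Psi_\gamma(y_{R^\varepsilon}).$$
By (6.6), $R^\varepsilon(0,\cdot)\to J$ uniformly. Apply Lemma 6.2 with $U=R^\varepsilon-\sup|R^\varepsilon(0,\cdot)-J|$ and $U'=A$. Letting $\varepsilon\downarrow0$ gives $A\ge\min_vR$.

This proves (6.11). The limit does not depend on the subsequence, so the whole sequence $A_n$ converges. Taking $t=1$ and using Step 2 proves Result 3.1. ∎

### 6.2 Proof of Result 4.1

By exchangeability, take $i=n$. Put $\mathcal F=\sigma(\mathbf C,X_{-n})$. Lemma 6.1 uses Gaussian observations which the statistician does not have. We show that, for $t$ near one, they add almost nothing.

Choose a regular point with $\gamma\in(\Gamma_0,\Gamma)^K$. By degradation, we may generate $X_{j+1},\dots,X_{n-1}$ from $Y_{j+1},\dots,Y_{n-1}$ and independent randomness. Let $\mathcal G$ be generated by $\mathcal D^-$ and this randomness. Then $\mathcal F\subset\mathcal G$, and the law of $q_n$ given $\mathcal G$ is $\pi_n$.

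For any minimizer $v$ of $R(t,\gamma,\cdot)$, the function $R(t,\cdot,v)$ touches $A(t,\cdot)$ from above at $\gamma$. So this minimizer is the vector $v=v(t,\gamma)$ of Lemma 6.1. Let $v^t$ minimize $R(t,0,\cdot)$. By Step 2 and the uniqueness of $v^*$, both $v(t,\gamma)$ and $v^t$ tend to $v^*$ as $t\uparrow1$.

The increments $I(q_{l+1};X_{l+1}\mid\mathbf C,X_1,\dots,X_l)$ are nonincreasing in $l$, by exchangeability and because conditioning reduces entropy. Therefore, by (6.11),
$$\limsup_nI(q_n;X_n\mid\mathcal F)\le\frac{A(1,0)-A(t,0)}{1-t}\le\mathcal I(v^t).$$
Since $X_n$ is independent of $\mathcal G$ given $q_n$,
$$I(X_n;\mathcal G\mid\mathcal F)=I(q_n;X_n\mid\mathcal F)-I(q_n;X_n\mid\mathcal G)\le\mathcal I(v^t)-\mathcal I(v(t,\gamma))+o(1).$$
Let $t=t_n\uparrow1$ sufficiently slowly through such regular points. Then
$$\pi_n\Rightarrow N(m,\operatorname{diag}v^*),\qquad I(X_n;\mathcal G\mid\mathcal F)\to0.\tag{6.12}$$

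Let $m_n$ be the mean of $\pi_n$, and put $\theta_{hn}=\sigma_\epsilon m_{1n}+\sigma_hm_{2n}$. The second moments of $\pi_n$ are bounded in probability. So $\pi_n$, centred at $m_n$, tends weakly to $N(0,\operatorname{diag}v^*)$ in probability. Convolution with the white noise in (2.1) turns this into
$$\big\|\operatorname{Law}(X_n\mid\mathcal G,\eta_n=h)-N(\theta_{hn},V_h)\big\|_{TV}\to0\quad\text{in probability.}\tag{6.13}$$

For $\theta\in\mathbb R^2$ put $f_\theta=(1-p)N(\theta_0,V_0)+pN(\theta_1,V_1)$. Write $\theta^{(n)}=(\theta_{0n},\theta_{1n})$. By (6.12), (6.13) and Pinsker's inequality, $f_{\theta^{(n)}}$ is within $o_P(1)$ of the law of $X_n$ given $\mathcal F$.

Let $\bar\theta^{(n)}$ be a conditionally independent copy of $\theta^{(n)}$ given $\mathcal F$. Then $\|f_{\theta^{(n)}}-f_{\bar\theta^{(n)}}\|_{TV}\to0$ in probability. The map $\theta\mapsto f_\theta$ is continuous. It is one-to-one, because finite normal mixtures are identifiable and $V_0<V_1$. By tightness, $\theta^{(n)}-\bar\theta^{(n)}\to0$ in probability. The convergence also holds in $L^1$, as the second moments are bounded.

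Since $\hat\theta_{hn}=E[\theta_{hn}\mid\mathcal F]$, we obtain $E|\hat\theta_{hn}-\theta_{hn}|\to0$. The label $\eta_n$ is independent of $\mathcal G$. Averaging (6.13) given $\mathcal F$ therefore proves the first assertion of part 1.

For the second assertion, (6.12) gives
$$E[e^{\mathrm iz\cdot m_n}\mid\mathbf C]\,e^{-\frac12\sum_kv_k^*z_k^2}=E[e^{\mathrm iz\cdot q_n}\mid\mathbf C]+o_P(1)=e^{-\frac12\sum_k\rho_kz_k^2}+o_P(1).$$
This identifies the limiting law of $m_n$ given $\mathbf C$, and hence that of $(\hat\theta_{0n},\hat\theta_{1n})$.

Let $f_{hn}$ be the density of $X$ given $\mathbf C$ and $\eta_n=h$. The law of $X_{-n}$ does not depend on $h$. By part 1, for every $\kappa\ge0$,
$$\int\min(\kappa f_{0n},f_{1n})\to E\int\min\{\kappa\phi_{V_0}(x-\theta_0),\phi_{V_1}(x-\theta_1)\}\,dx\tag{6.14}$$
in probability. By the Neyman–Pearson lemma,
$$\beta_{n,n}(\alpha)=\max_{0\le\kappa\le1/\alpha}\Big\{\int\min(\kappa f_{0n},f_{1n})-\kappa\alpha\Big\}.$$
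The functions of $\kappa$ here are uniformly Lipschitz, so the maxima converge. The statistic in (4.1) has a continuous limit law under each hypothesis. In $\mathcal E(v^*)$ it is an increasing function of the likelihood ratio. This proves part 2.

The Bayes error for $H_{0n}$ is $p$ times the left side of (6.14), with $\kappa=(1-p)/p$. It is bounded, so it converges in $L^1$. Averaging over the exchangeable indices proves part 3. ∎

### 6.3 Proof of Result 4.2

As $x\to\infty$, the component with variance $V_1(v)$ dominates $f(x\mid m)$. Hence $S_{kl}\to-s_ks_l/V_1(v)$, where $s=(\sigma_\epsilon,\sigma_1)$, and $|g_k|\to\infty$. By (6.1),
$$\partial_k\mathcal I>0\quad\text{and}\quad\partial_k\partial_l\mathcal I<0\quad\text{throughout }\mathcal V.\tag{6.15}$$

*Part 1.* Since $G_k(0)=\infty$, a minimizer has $v_k>0$. If $\nu_k$ is a point mass, then $G_k(v)=\frac12\log(\rho_k/v)$. By (6.1), $\mathcal P$ is then strictly decreasing in $v_k$.

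Otherwise, put $v=\rho_k-\varepsilon$ with $\varepsilon$ small. By (6.5), $\psi_v'\le\varepsilon/2$ everywhere, and $\psi_v'(\gamma)\le0$ for $\gamma\ge B\varepsilon$. So $G_k(\rho_k-\varepsilon)=O(\varepsilon^2)$, and (6.15) excludes $v_k=\rho_k$.

*Part 2.* Take $\sigma_\epsilon Q_1$ as the first field. This only rescales $v_1$, and makes $\mathcal V$ and the $G_k$ independent of $a$. The minimizers of $\mathcal P$ are those of $\operatorname{Ent}(X^\circ\mid m)+\sum_kG_k$.

Since $m_1$ only shifts $X^\circ$, this entropy depends on $(a,v_1)$ through $a+v_1$. By (6.1) it is concave in $a$, with derivative $\partial_1\mathcal I(v)$. The minimum value is thus concave in $a$, and is differentiable outside a countable set. At a point of differentiability, all minimizers have the same value of $\partial_1\mathcal I$.

Suppose $v\ne v'$ are both minimizers at such a point. By (6.15),
$$\mathcal P(v\wedge v')+\mathcal P(v\vee v')\le\mathcal P(v)+\mathcal P(v').$$
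So $v\wedge v'$ and $v\vee v'$ are minimizers too. They are distinct and ordered, so (6.15) gives them different values of $\partial_1\mathcal I$. This is a contradiction. ∎

### 6.4 Proof of Result 5.1

By Results 4.1 and 4.2, the limit exists outside a countable set. It is nondecreasing in $a$, because adding independent noise cannot increase the optimal power.

Put $x=v_1/\rho_1\in(0,1]$, so that $V_0=a+x$. Let $e_p(w)$ be the conditional entropy of the label given one observation from $(1-p)N(0,w)+pN(0,w+\tau^2)$. By (5.1), up to terms free of $x$, the function $2\mathcal P$ equals
$$F_{a,p}(x)=(1-p)\log(a+x)+p\log(a+x+\tau^2)-2e_p(a+x)-\delta\log x-(1-\delta)\log(1-\delta x).$$
The first three terms are twice the entropy of the mixture, up to a constant depending only on $p$. So $F_{a,p}$ increases with $a$.

Put $p_0=1-\delta$. At $a=0$ and $p=p_0$ the singular logarithms cancel, and we get
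$$F_0(x):=F_{0,p_0}(x)=p_0\log\frac{x+\tau^2}{1-\delta x}-2e_{p_0}(x).$$
As $x\downarrow0$ we have $e_{p_0}(x)\to0$, so $F_0$ extends continuously to zero. The conditional entropy is at least a constant times the Bayes error. Observations in $[-\sqrt x,\sqrt x]$ alone contribute a constant times $\sqrt x$ to that error. Hence $F_0(x_2)<F_0(0)$ for some $x_2>0$.

Choose $x_1\in(0,x_2)$ and $\varepsilon>0$ such that $F_0\ge F_0(x_2)+3\varepsilon$ on $[0,x_1]$. We locate the minimizers in three steps.

1. Choose $a_0>0$ such that $|F_{a,p}-F_0|<\varepsilon$ on $[x_1/2,1]$ for all $a\le a_0$ and all $p$ near $p_0$. For these parameters, no minimizer lies in $[x_1/2,x_1]$.
2. Fix such a $p<p_0$, so close to $p_0$ that $|F_{a,p}-F_{a,p_0}|<\varepsilon$ on $(0,1]$ for $a\in[a_0/2,a_0]$. Since $F_{a,p_0}\ge F_0$, all minimizers exceed $x_1$ for these $a$.
3. As $a\downarrow0$, we have $F_{a,p}(a)=(p_0-p)\log a+O(1)\to-\infty$, while $F_{a,p}$ stays bounded on $[x_1/2,1]$. So all minimizers lie below $x_1/2$ for small $a$.

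Thus the minimizer, defined on a dense subset of $(0,a_0]$, has no continuous extension to that interval. Expression (5.2) is a continuous, strictly increasing function of $V_0=a+x$. So the limiting type II error has no continuous extension either. Being monotone, it has a jump. ∎
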